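# ON THE CLOSEST COUPLING OF TWO RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

# AND THE COLLAPSE OF THE TWO SAMPLE PIVOT

Dependence between two random samples can drive the two sample pivot to zero. For every pair of populations with finite variances, we determine how fast this can happen. Equivalently, we find every regular rate at which two random walks can be kept together, in probability, by a single coupling. The answer is an integral test on the difference of the truncated variances, and one stationary coupling attains all attainable rates at once. In particular, a standardized random walk can be kept within $O_P(1)$ of a Brownian motion if and only if its step satisfies $\mathrm E X^2\log^+|X|<\infty$. We also show that every sequence of independent and identically distributed random variables with finite variance is a stationary Gaussian sequence plus a coboundary.

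**1. Introduction.** This paper determines how far cross sample dependence can shrink the difference of two sample means. For $i=1,2$, assume that

$$\{X_{i,j}:j\ge1\}\text{ is an iid sequence with mean }\mu_i\text{ and variance }\sigma_i^2\in(0,\infty). \tag{1}$$

Any joint law of the two sequences is called a *coupling*. A coupling is *stationary* if the sequence of pairs $(X_{1,j},X_{2,j})$ is strictly stationary. With $\bar X_i$ and $S_i^2$ the mean and variance of the first $n_i$ observations of the $i$th sample, the two sample pivot is

$$W_{n_1,n_2}=\frac{\bar X_1-\bar X_2-(\mu_1-\mu_2)}{\sqrt{S_1^2/n_1+S_2^2/n_2}}. \tag{2}$$

Majumdar and Majumdar (2017a) showed that, under (1) alone, both iterated limits of the law of $W_{n_1,n_2}$ are standard Normal, while the double limit need not exist. Their Remark 6 stresses how hard it is to say more without a model for the dependence, and Majumdar and Majumdar (2017b) settle the model of independent pairs. The counterexample in their first paper consists of correlated Normal pairs. At correlation 1 the two samples coincide and $W_{n,n}$ vanishes. We ask how nearly $W_{n,n}$ can vanish for two arbitrary populations. Put

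$$D_n=\sum_{j=1}^n(X_{1,j}-\mu_1)-\sum_{j=1}^n(X_{2,j}-\mu_2). \tag{3}$$

Since $S_i^2$ is consistent, $W_{n,n}=O_P(\beta_n/\sqrt n)$ if and only if $D_n=O_P(\beta_n)$, that is, if and only if $\{D_n/\beta_n\}$ is tight. The question is thus how closely two random walks can be coupled. If $\sigma_1\ne\sigma_2$, the Central Limit Theorem excludes every $\beta_n=o(\sqrt n)$, so the case to study is $\sigma_1=\sigma_2$.

Two neighboring questions are well understood. In the first, the coupling may change with $n$. Then local limit theorems [Stone (1965)] give $D_n=O_P(1)$ with no further assumption. Moment bounds of this kind are in Rio (2009), Chatterjee (2012), and Bhattacharjee and Goldstein (2016).

In the second, one coupling must control the whole path almost surely. When one population is Normal, Strassen (1964) obtained the error $o(\sqrt{n\log\log n})$. Komlós, Major, and Tusnády (1975, 1976) and Major (1976) obtained $o(n^{1/p})$ under a finite moment of order $p>2$, which is also necessary, and $O(\log n)$ under an exponential moment. The last order cannot be improved [Bártfai (1966)]. See Waudby-Smith, Larsson, and Ramdas (2025) for distribution-uniform versions.

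Our question lies between these two: there is one coupling, and its error is measured at each $n$. We know of no earlier criterion for it. Strong approximation supplies upper bounds, but they turn out to be far from the truth. Under $\mathrm EX^2\log^+|X|<\infty$ it cannot give even $n^{1/2-\epsilon}$, whereas the correct order is 1.

Several ingredients have precedents. Heyde (1967) showed that $\mathrm EX^2\log^+|X|<\infty$ characterizes the convergence of $\sum\Delta_n/n$, where $\Delta_n$ is the Kolmogorov distance in the Central Limit Theorem. Normal approximations with truncated variances appear in Friedman, Katz, and Koopmans (1966), and in Major (1979), who obtained the almost sure error $o(\sqrt n)$. Our construction combines the replacement method of Lindeberg (1922) with the maximal coupling of Griffeath (1975) and Goldstein (1979). Our lower bound uses a variant of the $\bar d$ distance of Ornstein (1974).

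Theorem 1 gives the criterion, and Corollaries 1 and 2 specialize it. Theorem 2 gives a Gaussian representation of an arbitrary iid sequence with finite variance. Proposition 1 reduces the problem to two Gaussian series, and Lemma 1 and Proposition 2 provide the lower bound for them. These results are stated and then proved in Section 2. Standard tools are collected in Appendices A.1 and A.2.

**2. Results and Proofs.** We normalize so that $\mu_i=0$ and $\sigma_i=1$, and write $T_i(n)=\sum_{j\le n}X_{i,j}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The letter $\xi$, with or without subscripts, denotes a standard Normal variable. We write $\mathcal L(U)$ for the law of $U$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Let

$$V_i(x)=\mathrm E X_{i,1}^2\,1\{|X_{i,1}|\le x\},\qquad I(x,y)=\int_x^y|V_1(u)-V_2(u)|\,\frac{du}{u}, \tag{4}$$

with $I(x,y)=0$ if $x\ge y$.

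**Definition** A *rate* is a positive nondecreasing sequence $\beta_n$ such that $\beta_n/\sqrt n$ is nonincreasing. Two random sequences are *close* if they can be coupled so that their termwise differences form a tight family. By Lemma A.1, closeness is transitive.

**Theorem 1** There is a stationary coupling $\Pi$ such that, for every rate $\beta_n$, the following are equivalent.

(a) $D_n=O_P(\beta_n)$ under some coupling.

(b) $D_n=O_P(\beta_n)$ under $\Pi$.

(c) The truncated variances satisfy

$$\lim_{K\to\infty}\ \sup_{n}\ I(K\beta_n,\sqrt n)=0. \tag{5}$$

**Remark 1** If $\beta_n$ is bounded, (5) says that $I(1,\infty)<\infty$. If $\beta_n\to\infty$, it says that $I(\beta_n,\sqrt n)\to0$, because $V_1-V_2$ vanishes at infinity. //

**Corollary 1** With $\psi_i$ the characteristic function of $X_{i,1}$, the following are equivalent.

(a) Under some coupling $D_n=O_P(1)$, that is, $W_{n,n}=O_P(n^{-1/2})$.

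(b) Under some coupling $X_{1,j}-X_{2,j}=\zeta_j-\zeta_{j-1}$, with $(X_{1,j},X_{2,j},\zeta_j)$ stationary.

(c) $I(1,\infty)<\infty$.

(d) $\int_0^1|\psi_1(t)-\psi_2(t)|\,t^{-3}dt<\infty$.

**Corollary 2** Let $T$ be a random walk whose step $X$ has mean 0 and variance 1, and let $B$ be a standard Brownian motion. A coupling with $T(n)-B(n)=O_P(1)$ exists if and only if

$$\mathrm EX^2\log^+|X|<\infty.$$

For each $\alpha\in(0,1/2)$, a coupling with $T(n)-B(n)=O_P(n^\alpha)$ exists if and only if

$$\mathrm EX^2\,1\{|X|>x\}=o(1/\log x).$$

When these conditions fail, Brownian motion can be replaced by another Gaussian process.

**Theorem 2** Let $\{X_j\}$ be iid with mean 0 and variance 1. On a suitable probability space,

$$X_j=Z_j+\zeta_j-\zeta_{j-1},$$

where $(X_j,Z_j,\zeta_j)$ is stationary and $\{Z_j\}$ is a centered Gaussian sequence with a continuous, strictly positive spectral density.

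**Remark 2** Apply Theorem 2 separately to two independent samples with arbitrary finite variances. The numerator of (2) then equals a jointly Normal double sequence plus an error $O_P(1/n_1+1/n_2)$, uniformly over all $(n_1,n_2)$. //

**Remark 3** Corollary 1 cannot be obtained from moment bounds of order one or more. Suppose that the third moments are finite and unequal, and that $\zeta_j$ in (b) is integrable. Let $U_i=\sum_{j\le2m}m^{-1}\min(j,2m-j)X_{i,j}$. Summation by parts and the mean ergodic theorem give $\mathrm E|U_1-U_2|\to0$. Hence $\mathrm Ee^{\mathrm iU_1/\sqrt m}-\mathrm Ee^{\mathrm iU_2/\sqrt m}=o(m^{-1/2})$. A third order expansion shows that this difference has exact order $m^{-1/2}$, a contradiction. //

We now introduce the Gaussian series used in the proofs. Fix $j_0\ge0$ with $V_i(2^{j_0/2})\ge1/2$ for both $i$. For $l\ge1$ put

$$\theta_{i,l}^2=V_i\big(2^{\max(l-1,j_0)/2}\big)\in[1/2,1],\qquad \varepsilon_l=\theta_{1,l}^2-\theta_{2,l}^2 .$$

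Since $V_1-V_2$ has bounded variation and vanishes at infinity,

$$\sum_{l:\ x\le2^{l/2}\le y}|\varepsilon_l|=\frac{2}{\log2}\,I(x,y)+o(1)\quad\text{as }x\to\infty,\text{ uniformly in }y. \tag{6}$$

For $l\ge1$ and $k\ge0$, let $\Lambda_{l,k}$ be the tent function supported on $[k2^l,(k+1)2^l]$ with slopes $\pm2^{-l/2}$. With independent $\xi_{l,k}$, define

$$G_i(t)=\sum_{l\ge1}\sum_{k\ge0}\theta_{i,l}\,\xi_{l,k}\,\Lambda_{l,k}(t),\qquad t\ge0. \tag{7}$$

**Proposition 1** For each $i$, the sequences $\{T_i(n)\}$ and $\{G_i(n)\}$ are close.

For a continuous function $z$ on a compact interval $J$, let

$$\langle z\rangle_{a,J}=\inf_{\lambda\text{ affine}}\ \frac1{|J|}\int_J\min\big(1,\,2^{-a/2}|z(t)-\lambda(t)|\big)\,dt .$$

Then $\langle x-y\rangle_{a,J}$ is a separable pseudometric bounded by 1. Let $P_{i,b}$ be the law on $C[0,2^b]$ of the part of (7) with $l\le b$. The rest of (7) is affine on $[0,2^b]$. For integers $1\le a\le b$, define

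$$w(a,b)=\inf\mathrm E\langle x-y\rangle_{a,[0,2^b]},\qquad e(a,b)=\sum_{l=1}^b\min\big(1,2^{(l-a)/4}\big)|\varepsilon_l|,$$

where the infimum is over couplings $(x,y)$ of $P_{1,b}$ and $P_{2,b}$. Clearly $w$ is nonincreasing in $a$. Restricting a coupling to dyadic subintervals shows that $w$ is nondecreasing in $b$.

Roughly, $1-w(a,b)$ is the largest fraction of $[0,2^b]$ on which the two paths can agree to within $2^{a/2}$. The main step of the lower bound shows that this fraction is almost submultiplicative over separated ranges of scales.

**Lemma 1** Let $a,m,g,b$ be integers with $1\le a\le m$, $g\ge6$, $m+g\le b$, and $b-a\le g^2$. Then

$$1-w(a,b)\le\big(1-w(a,m)\big)\big(1-w(m+g,b)\big)+C2^{-g/8}\big(w(a,b)+e(a,b)\big). \tag{8}$$

**Proposition 2** There is a sequence $\eta_A\to0$ such that, whenever $1\le A\le N$ and $w(A,N)\le1/2$,

$$\sum_{l=A}^N|\varepsilon_l|\le C\,w(A,N)+\eta_A .$$

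**Remark 4** A rare stretch of disagreement can be visible at many scales at once, so lower bounds for single scales cannot simply be added. Lemma 1 overcomes this because its error term is proportional to the discrepancies themselves, however small they are. Finite variance enters through Proposition 1, and we do not know the criterion for infinite variances. //

The proofs follow, beginning with the Gaussian reduction.

<u>Proof of Proposition 1</u> We drop the index $i$ and write $X$ for one step. Put $s^2=V(2^{j_0/2})$ and, for $j>j_0$,

$$v_j=\mathrm EX^2\,1\{2^{j-1}<X^2\le2^j\}.$$

*Step 1: passing to an infinitely divisible walk.* Let $X^\circ$ have characteristic function

$$\exp\Big(-s^2t^2/2-\mathrm E\big[(1-\cos tX)\,1\{X^2>2^{j_0}\}\big]\Big)=\operatorname{Re}\psi(t)+O(t^4). \tag{9}$$

Its random walk is $T^\circ=sB+\sum_{j>j_0}J_j$, with independent summands. Here $B$ is a standard Normal random walk. The process $J_j$ is compound Poisson, and its Lévy measure is the symmetrized restriction of $\mathcal L(X)$ to $\{2^{j-1}<x^2\le2^j\}$.

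By (9) and Lemma A.6, the truncated variances of $X$ and $X^\circ$ have a difference that is integrable on $[1,\infty)$ against $dx/x$. By Lemma A.5(c), the numbers

$$\pi_d=\|\mathcal L(X+sB(d))-\mathcal L(X^\circ+sB(d))\|$$

are summable. Consider the sequences $\{X+T^\circ(d)\}_{d\ge0}$ and $\{X^\circ+T^\circ(d)\}_{d\ge0}$, each started independently of $T^\circ$. By independence of increments, their laws from time $d$ onward are within $\pi_d$ of each other. Lemma A.2 couples them so that their difference $\Delta$ satisfies $P(\Delta(d)\ne0)\le\pi_d$ for all $d$.

Let $H_k$ be the walk with independent steps whose first $k$ steps are distributed as $X$ and whose later steps are distributed as $X^\circ$. Couple $H_k$ with $H_{k-1}$ by sharing the first $k-1$ steps and then using, independently, the coupling just found. Gluing these couplings [Lemma A.1] gives

$$H_r(n)-T^\circ(n)=\sum_{k\le\min(r,n)}\Delta_k(n-k),$$

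where each $\Delta_k$ has the law of $\Delta$. The terms with $n-k>K$ all vanish, except with probability at most $\sum_{d>K}\pi_d$. At most $K+1$ terms remain, and their laws belong to a fixed finite family. The differences are therefore tight uniformly in $r$ and $n$. Letting $r\to\infty$ in Lemma A.1 shows that $T$ and $T^\circ$ are close.

*Step 2: replacing the jumps by Gaussian pulses.* Fix $j$ and write $M=2^j$. The process $J_j$ is a sum of independent copies of the pulse $U(d)=J_j(\min(d,M))$, $d\ge0$, started at times $0,M,2M,\dots$. This pulse satisfies

$$P(U\not\equiv0)\le2v_j,\qquad \mathrm EU(M)^2=Mv_j,\qquad \mathrm EU(M)^4\le4M^2v_j .$$

Hence $\mathrm E|U(M)|^3\le2M^{3/2}v_j$. Let $U'$ be any centered Gaussian sequence that starts at 0, is constant from time $2M$ onward, and satisfies

$$\mathrm EU'(2M)^2=Mv_j,\qquad \mathrm E\sum_{d\ge1}\big(U'(d)-U'(d-1)\big)^2=v_j. \tag{10}$$

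We compare $sB+U$ with $sB+U'$, the pulses being independent of $B$. The law of the first sequence is within $2v_j$ of that of $sB$. For the second, multiply $U'$ by an independent random sign, which does not change its law, and condition on the unsigned increment vector $h$. Only the direction of $h$ matters, so Lemma A.5(a) bounds the conditional distance from $\mathcal L(sB)$ by $C|h|^2$. By (10), the laws of $sB+U$ and $sB+U'$ are thus within $Cv_j$ of each other.

For $d\ge2M$, their laws from time $d$ onward are no further apart than their laws at time $d$. By Lemma A.5(b), that distance is at most $Cv_j(M/d)^{3/2}$. Lemma A.2 now gives a coupling whose difference $\Delta^{(j)}$ satisfies

$$P\big(\Delta^{(j)}(d)\ne0\big)\le Cv_j\,(1+d/2^j)^{-3/2}. \tag{11}$$

Enumerate all pulses of all types $j$, and replace them one at a time by independent Gaussian pulses. In each replacement, keep the other pulses, keep $B$ up to the starting time of the pulse, and use the coupling (11) afterward. Glue the successive couplings.

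After finitely many replacements, the total change at time $n$ is a sum of terms distributed as $\Delta^{(j)}(n-k2^j)$, with at most one term for each pair $(j,k)$. By (11), all terms with $j>K$ or $n-k2^j>K2^j$ vanish, except with probability at most

$$C\sum_{j>K}v_j+CK^{-1/2}.$$

At most $K(K+1)$ terms remain, with laws in a fixed finite family. The changes are therefore tight, uniformly in $n$ and in the number of replacements.

Both series of pulses converge in $L^2$ at each time. Indeed, for $2^j\ge n$, type $j$ contributes variance at most $nv_j$ at time $n$. By Lemma A.1, $T^\circ$, and hence $T$, is close to the Gaussian process in which every pulse has been replaced.

*Step 3: identifying the limit.* Take $U'(d)=\sqrt{v_j/M}\,\xi\min(d,M)$, which satisfies (10). The increments of the resulting process have covariance operator $s^2\mathrm{Id}+\sum_jv_j\mathcal P_j$ on $\ell^2$. Here $\mathcal P_j$ is the projection onto sequences that are constant on dyadic blocks of length $2^j$.

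The increment sequences of the $\Lambda_{l,k}$ form the Haar basis of $\ell^2$. The projection $\mathcal P_j$ fixes those with $l>j$ and annihilates the others. They are therefore eigenvectors of the covariance, with eigenvalues $s^2+\sum_{j_0<j<l}v_j=\theta_l^2$. So the process has the law of (7). □

<u>Proof of Theorem 2</u> In Step 2 above, take instead

$$U'(d)=\frac{\sqrt{v_j}}{M}\sum_{k=1}^M\xi_k\min\big((d-k+1)^+,M\big),$$

which also satisfies (10). As the time shift tends to infinity, the increment sequence of the resulting process converges in law to

$$Z_t=s\,\xi_{0,t}+\sum_{j>j_0}\sqrt{v_j}\;2^{-j}\sum_{t-2^j<k\le t}\xi_{j,k}.$$

This Gaussian sequence is stationary. Its spectral density is $s^2/(2\pi)$ plus a uniformly convergent series of nonnegative trigonometric polynomials. Lemma A.3 gives a stationary coupling of $\{X_j\}$ and $\{Z_j\}$ under which the partial sums of $X_j-Z_j$ are tight. Lemma A.8 completes the proof. □

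<u>Proof of Lemma 1</u> Write $w=w(a,b)$, $w'=w(a,m)$, $w''=w(m+g,b)$, $e=e(a,b)$, and $\delta=2^{-g/8}$.

*Step 1: equalizing the finest levels.* Replace $\theta_{2,l}$ by $\theta_{1,l}$ for $l\le a-g$. Using the same $\xi_{l,k}$ before and after, we see that each of $w,w',w''$ changes by at most

$$\sum_{l\le a-g}2^{(l-a)/2}|\varepsilon_l|\le2^{-g/4}e .$$

Also, $e$ does not increase. We may therefore assume that $\varepsilon_l=0$ for $l\le a-g$. By Lemma A.7, the Hellinger distance $H$ between $P_{1,b}$ and $P_{2,b}$ then satisfies

$$H\le C\Big(\sum_{a-g<l\le b}2^{b-l}\varepsilon_l^2\Big)^{1/2}\le C2^{2g^2}e. \tag{12}$$

*Step 2: choosing a coupling and a test function.* Fix $\eta>0$. By Lemma A.4 there is a coupling $(x,y)$ of $P_{1,b}$ and $P_{2,b}$ with $\mathrm E\langle x-y\rangle_{a,[0,2^b]}\le w+\eta$ and

$$P(x\ne y,\ x\in\cdot\,)=(P_{1,b}-P_{2,b})^+,\qquad P(x\ne y,\ y\in\cdot\,)=(P_{2,b}-P_{1,b})^+. \tag{13}$$

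Choose an affine $\lambda$ that comes within $\eta$ of the infimum defining $\langle x-y\rangle_{a,[0,2^b]}$, with $\lambda=0$ when $x=y$. This can be done measurably by using rational coefficients. Put $z=x-y-\lambda$.

By Lemma A.4 again, there is a function $\Psi$ on $C[0,2^m]$ that is 1-Lipschitz for $\langle\cdot\rangle_{a,[0,2^m]}$ and satisfies

$$\int\Psi\,dP_{1,m}-\int\Psi\,dP_{2,m}=w'.$$

It is unchanged by the addition of affine functions, and its range has diameter at most 1.

Divide $[0,2^b]$ into *cells* of length $2^m$, and evaluate $\Psi$ on each cell by translation. Tents of level above $m$ are affine on cells, so the cell values of $x$ are iid, as are those of $y$. With $\bar\Psi$ denoting the average over all cells,

$$\mathrm E\big(\bar\Psi(x)-\bar\Psi(y)\big)=w'. \tag{14}$$

*Step 3: discarding irregular paths.* Let $L=2^{m+g/2}$ and $R=2^{g/8}\sqrt L$. Call $x$ *regular* if both of the following hold, and define regularity of $y$ in the same way.

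(i) $|x(t)-x(t')|\le R$ whenever $|t-t'|\le L$.

(ii) On every run of at least $2^{g/2-1}$ consecutive cells, the average cell value is within $\delta$ of its expectation.

Since $\theta_{i,l}\le1$, adding an independent centered Gaussian process turns either path into a linearly interpolated standard Normal walk. Condition (i) defines a symmetric convex set. By the inequality of Anderson (1955) and Lévy's maximal inequality, it fails with probability at most $C2^{b-a}\exp(-c2^{g/4})$. By the inequality of Hoeffding (1963), (ii) fails with probability at most $2\cdot4^{b-a}\exp(-2^{g/4})$.

Let $\mathcal N$ be the event that $x\ne y$ and at least one of the two paths is irregular. By (13), Lemma A.7, and (12),

$$P(\mathcal N)\le CH\,2^{g^2}\exp(-c2^{g/4})\le C\delta e. \tag{15}$$

*Step 4: two pathwise inequalities.* Let $\Gamma=\{t:|z(t)|\le2^{a/2}\}$. Call a component of $[0,2^b]\setminus\Gamma$ *long* if its length exceeds $L$, and *short* otherwise. Let $p$ be the fraction of $[0,2^b]$ covered by long components. Let $q$ be $2^{-b}$ times the integral of $\min(1,2^{-a/2}|z|)$ over the rest of the interval. Then

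$$\mathrm Ep+\mathrm Eq\le w+2\eta. \tag{16}$$

We claim that, outside $\mathcal N$,

$$\bar\Psi(x)-\bar\Psi(y)\le q+pw'+C\delta p, \tag{17}$$

$$\langle x-y\rangle_{m+g,[0,2^b]}\le p+C\delta(p+q). \tag{18}$$

Both are trivial if $x=y$, so assume that both paths are regular.

The cells contained in a long component form a run of length at least $2^{g/2}-2\ge2^{g/2-1}$. By (ii), all such cells together contribute at most $p(w'+2\delta)$ to LHS(17). On the other cells we use the Lipschitz property of $\Psi$. These cells cover at most the fraction $2^{1-g/2}$ of each long component, so they contribute at most $q+2^{1-g/2}p$. This proves (17).

For (18), suppose first that $\Gamma$ contains two points at distance at least $L$. Since $2^{a/2}\le R$, condition (i) forces the slope of $\lambda$ to be at most $6R/L$ in absolute value. Every point of a short component is within $L$ of $\Gamma$, so at such a point

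$$|z|\le9R=9\delta\,2^{(m+g)/2}.$$

On $\Gamma$ we have $2^{-(m+g)/2}|z|\le\delta\,2^{-a/2}|z|$. Hence LHS(18) is at most $p+9\delta q$.

If $\Gamma$ contains no two such points, the long components cover all of $[0,2^b]$ except for a set of length at most $3L$. Then $p\ge1-3\cdot2^{-g/2}\ge1/2$, and LHS(18) is at most $1\le p+6\delta p$. This proves (18).

*Step 5: taking expectations.* Let $\rho=C\delta(w+2\eta+e)$. From (14)–(18),

$$w'\le\mathrm Eq+w'\,\mathrm Ep+\rho,\qquad w''\le\mathrm Ep+\rho .$$

Therefore

$$w+2\eta\ge\mathrm Ep+\mathrm Eq\ge w'+(1-w')\mathrm Ep-\rho\ge w'+(1-w')w''-2\rho .$$

Letting $\eta\to0$ gives (8). □

<u>Proof of Proposition 2</u> *Step 1: a single scale.* Fix $l$ and put $h=2^{l-2}$. For $x\in C[0,2^l]$, define

$$Q_tx=2^{-l/2}\big(x(t)-2x(t+h)+x(t+2h)\big),\qquad \Psi_l(x)=\frac1{2h}\int_0^{2h}\cos(Q_tx)\,dt .$$

The function $\Psi_l$ is 12-Lipschitz for $\langle\cdot\rangle_{l,[0,2^l]}$. Under $P_{i,l}$, the variable $Q_tx$ is centered Normal with variance

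$$\tau_i(t)=\sum_{k\le l}\alpha_k(t)\theta_{i,k}^2,$$

where $0\le\alpha_k(t)\le4\cdot2^{k-l}$ and $\alpha_l(t)=(\min(t,2h-t)/2h)^2$. Thus $\mathrm E\cos(Q_tx)=\exp(-\tau_i(t)/2)$. By the mean value theorem,

$$\exp(-\tau_2(t)/2)-\exp(-\tau_1(t)/2)=\kappa(t)\sum_{k\le l}\alpha_k(t)\varepsilon_k,\qquad c\le\kappa(t)\le1/2 .$$

Writing $\varepsilon_k=\varepsilon_l+(\varepsilon_k-\varepsilon_l)$ and averaging over $t$, we obtain

$$w(l,l)\ge c|\varepsilon_l|-C\sum_{k\le l}2^{k-l}|\varepsilon_k-\varepsilon_l|. \tag{19}$$

The last term is summable in $l$, because $\{\varepsilon_l\}$ has bounded variation.

*Step 2: adding the scales.* For arbitrary integers $a\le b$, put $a^*=\max(a,A)$ and $b^*=\min(b,N)$. If $a^*\le b^*$, let

$$u(a,b)=-\log\big(1-w(a^*,b^*)\big),\qquad e^*(a,b)=e(a^*,b^*).$$

Otherwise let both be 0. By monotonicity, every value of $w$ that occurs here is at most $1/2$. For $a\le m$, $g\ge6$, $m+g\le b$, and $b-a\le g^2$, we have

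$$u(a,m)+u(m+g,b)\le(1+C2^{-g/8})\,u(a,b)+C2^{-g/8}e^*(a,b). \tag{20}$$

If both $[a,m]$ and $[m+g,b]$ meet $[A,N]$, this follows by taking logarithms in Lemma 1. Otherwise it follows from monotonicity.

For a large integer $K$, define

$$r_0=K,\qquad g_k=\lceil2\sqrt{r_k}\,\rceil,\qquad r_{k+1}=2r_k+g_k,\qquad \delta_k=2^{-g_k/8}.$$

Then $r_{k+1}\le g_k^2$ and $K2^k\le r_k\le2K2^k$. Moreover $K\sum_k\delta_k\to0$ as $K\to\infty$.

Let $\mathcal U_k=\sum_au(a,a+r_k)$, the sum running over all integers $a$. Comparing the coefficients of each $|\varepsilon_l|$ shows that $\sum_ae^*(a,a+r)\le Cr\,e(A,N)$ for $r\ge1$. Summing (20) over $a$, with $m=a+r_k$, $g=g_k$, and $b=a+r_{k+1}$, therefore gives

$$\frac{\mathcal U_k}{2^k}\le(1+C\delta_k)\frac{\mathcal U_{k+1}}{2^{k+1}}+CK\delta_k\,e(A,N).$$

Also $\mathcal U_k\le2(N+r_k)\,w(A,N)$, so $\limsup_k\mathcal U_k/2^k\le4K\,w(A,N)$. Iterating the preceding display, we find

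$$\sum_{l=A}^Nw(l,l)\le\mathcal U_0\le CK\,w(A,N)+CK\Big(\sum_k\delta_k\Big)e(A,N). \tag{21}$$

Let $\Sigma=\sum_{l=A}^N|\varepsilon_l|$. By (19), LHS(21) is at least $c\Sigma-o(1)$. Since $\varepsilon_l\to0$, we also have $e(A,N)\le\Sigma+o(1)$. Both error terms tend to 0 as $A\to\infty$, uniformly in $N$. Fixing $K$ so large that $CK\sum_k\delta_k\le c/2$ proves the proposition. □

<u>Proof of Theorem 1</u> We first construct $\Pi$. In (7), couple the two coefficients with index $(l,k)$ maximally, independently over $(l,k)$. By Lemma A.7, they differ with probability at most $C|\varepsilon_l|$.

Fix $x\ge1$ and consider the increment of $G_1-G_2$ over $[t,t+n]$. At most two tents of each level contribute to it, and each of them changes by at most $\min(2^{l/2},n2^{-l/2})$. The levels with $2^{l/2}\le x$ or $2^{l/2}\ge n/x$ thus contribute at most $Cx$ in $L^1$. By (6), the other levels contribute nothing, except with probability at most $CI(x,n/x)+o(1)$.

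Glue this coupling to the two couplings of Proposition 1, and apply Lemma A.3. The result is a stationary coupling $\Pi$ such that, for $K,x\ge1$,

$$\Pi(|D_n|>Kx)\le\omega(K)+C\,I(x,n/x)+\omega(x), \tag{22}$$

where the function $\omega$ vanishes at infinity and does not depend on $n$.

*(c) implies (b).* Take $x=K\beta_n$ in (22). It suffices to show that $I(x,n/x)\to0$ as $K\to\infty$, uniformly in $n$. We may assume $x<\sqrt n$. Let $n'=\lceil n^2/x^2\rceil\ge n$. Since $\beta_n/\sqrt n$ is nonincreasing, $K\beta_{n'}\le x\sqrt{n'/n}\le\sqrt{2n}$. Hence

$$I(x,n/x)\le I(K\beta_n,\sqrt n)+I(\sqrt n,\sqrt{2n})+I(K\beta_{n'},\sqrt{n'}).$$

The first and third terms tend to 0 uniformly by (5). So does the second, because $\sqrt n>K\beta_1$ and $V_1-V_2$ vanishes at infinity.

*(b) implies (a).* This is immediate.

*(a) implies (c).* By Proposition 1 and gluing, there is a coupling with $G_1(n)-G_2(n)=O_P(\beta_n)$. Let $K$ be large, and consider any $n$ with $K\beta_n<\sqrt n$. Let $N=\lceil\log_2n\rceil$, and let $A$ be the largest integer with $2^{A/2}\le K\beta_n$. Then $1\le A\le N$. For integers $1\le t\le2^N$ we have $\beta_t\le\sqrt2\,\beta_n$, so

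$$2^{-A/2}|G_1(t)-G_2(t)|\le\frac2K\cdot\frac{|G_1(t)-G_2(t)|}{\beta_t}.$$

The paths are affine between integers. Therefore, as $K\to\infty$, we have $w(A,N)\to0$ and $A\to\infty$, both uniformly in $n$. Proposition 2 and (6) now give (5). □

<u>Proof of Corollary 1</u> Theorem 1 with $\beta_n=1$ shows that (a) and (c) are equivalent. Under (c), Lemma A.8 applied to $\Pi$ gives (b). Under (b), $D_n=\zeta_n-\zeta_0$ is tight. Lemma A.6 shows that (c) and (d) are equivalent. □

<u>Proof of Corollary 2</u> Let $f(x)=\mathrm EX^21\{|X|>x\}$. Up to a term that is integrable against $dx/x$, the function $|V_1-V_2|$ equals $f$. The first assertion follows from Remark 1 and the identity $\int_1^\infty f(x)\,dx/x=\mathrm EX^2\log^+|X|$. The second follows from Remark 1 and the bounds

$$(\tfrac12-\alpha)f(\sqrt n)\log n\le\int_{n^\alpha}^{\sqrt n}f(x)\frac{dx}x\le(\tfrac12-\alpha)f(n^\alpha)\log n .\qquad\square$$

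*A.1. Couplings.* Spaces of real sequences carry the product topology and are therefore Polish.

**Lemma A.1 (Gluing and limits)** Couplings of consecutive members of a sequence of laws on a Polish space can be realized on one probability space. Suppose that random sequences $y_r$ converge in law to $y$, and that $x$ is coupled with each $y_r$ so that $\{x(n)-y_r(n):n,r\ge1\}$ is tight. Then $x$ and $y$ are close.

<u>Proof of Lemma A.1</u> For the first assertion, form a Markov chain from regular conditional distributions. For the second, the laws of $(x,y_r)$ are tight. Take a limit point and apply the Portmanteau theorem to the open sets $\{|x(n)-y(n)|>K\}$. □

**Lemma A.2 (Maximal coupling)** Any two real random sequences $x$ and $y$ have a coupling such that, for every $d$,

$$P\big(x(t)\ne y(t)\text{ for some }t\ge d\big)=\big\|\mathcal L(\{x(t)\}_{t\ge d})-\mathcal L(\{y(t)\}_{t\ge d})\big\|.$$

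<u>Proof of Lemma A.2</u> See Goldstein (1979) or Thorisson (2000, Chapter 4). □

**Lemma A.3 (Stationary version)** Let $x$ and $y$ be coupled random sequences, and put $z=x-y$. Suppose that the increment sequence of each, shifted by $t$, converges in law to a stationary sequence as $t\to\infty$. Then the two limits have a stationary coupling under which the difference $D_n$ of their partial sums satisfies

$$P(|D_n|>K)\le\sup_tP\big(|z(t+n)-z(t)|>K\big)\quad\text{for all }n\text{ and }K.$$

<u>Proof of Lemma A.3</u> The Cesàro averages of the shifted joint laws of the increments are tight. Any limit point is stationary and has the required marginals. The inequality follows from the Portmanteau theorem. □

**Lemma A.4 (Kantorovich–Rubinstein duality)** Let $P$ and $Q$ be laws on a Polish space with a bounded continuous pseudometric $\varrho$. The infimum of $\mathrm E\varrho(x,y)$ over couplings equals the maximum of $\int\Psi\,d(P-Q)$ over functions $\Psi$ that are 1-Lipschitz for $\varrho$. The infimum is unchanged if the coupling is required to place the common part $P\wedge Q$ on the diagonal.

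<u>Proof of Lemma A.4</u> The duality is Theorem 11.8.2 of Dudley (1989), applied after identifying points at distance 0. The supremum is attained by the Arzelà–Ascoli argument and bounded convergence. It depends only on $P-Q$, which gives the last assertion. □

*A.2. Analytic and ergodic facts.*

**Lemma A.5 (Gaussian smoothing)** Let $U$ and $U'$ be centered and square integrable, with truncated variances $V$ and $V'$ defined as in (4). With $\xi$ independent of both, let $\pi(t)=\|\mathcal L(U+\sqrt t\,\xi)-\mathcal L(U'+\sqrt t\,\xi)\|$.

(a) If $U'=0$, then $\pi(t)\le C\,\mathrm EU^2/t$.

(b) If $\mathrm EU^2=\mathrm EU'^2$, then $\pi(t)\le C(\mathrm E|U|^3+\mathrm E|U'|^3)\,t^{-3/2}$.

(c) If $\int_1^\infty|V-V'|\,dx/x<\infty$, then $\sum_{d\ge1}\pi(s^2d)<\infty$ for every $s>0$.

<u>Proof of Lemma A.5</u> Let $\varphi$ be the standard Normal density and $\chi(u)=\min(|u|,|u|^3)$. Taylor's formula for $|u|\le1$ and the triangle inequality for $|u|>1$ give

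$$\int\Big|\varphi(y-u)-\varphi(y)+u\varphi'(y)-\tfrac12u^2\,1\{|u|\le1\}\,\varphi''(y)\Big|\,dy\le C\chi(u).$$

Consequently,

$$\pi(t)\le C\Big(t^{-1}|V(\sqrt t)-V'(\sqrt t)|+\mathrm E\chi(U/\sqrt t)+\mathrm E\chi(U'/\sqrt t)\Big).$$

Part (a) follows from $\chi(u)\le u^2$. For (b), write $V-V'$ as a difference of tail second moments and use $\chi(u)\le|u|^3$. For (c), note that $\int_0^\infty\chi(u/\sqrt t)\,dt=4u^2$ and that $\pi$ is nonincreasing. □

**Lemma A.6** For two centered square integrable laws, the following three integrals are all finite or all infinite:

$$\int_1^\infty|V_1-V_2|\,\frac{dx}x,\qquad\int_0^1|\operatorname{Re}(\psi_1-\psi_2)|\,\frac{dt}{t^3},\qquad\int_0^1|\psi_1-\psi_2|\,\frac{dt}{t^3}.$$

<u>Proof of Lemma A.6</u> By scaling, both

$$\int_0^\infty\big|u^2\,1\{|u|\le x\}-2x^2(1-\cos(u/x))\big|\,\frac{dx}x\qquad\text{and}\qquad\int_0^\infty|\sin ut-ut|\,\frac{dt}{t^3}$$

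are finite multiples of $u^2$. Take expectations and substitute $t=1/x$. □

**Lemma A.7** Let $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $(P-Q)^+(A)\le2H\sqrt{P(A)}$ for every event $A$. The quantity $H^2$ is subadditive over product measures. For centered Normal laws with variances $v,v'\in[1/2,1]$, we have $H\le C|v-v'|$.

<u>Proof of Lemma A.7</u> For densities $p$ and $q$ we have $(p-q)^+\le2\sqrt p\,|\sqrt p-\sqrt q|$, so the Cauchy–Schwarz inequality gives the first assertion. The affinity $1-H^2/2$ is multiplicative over products. For the two Normal laws it equals $\big(2\sqrt{vv'}/(v+v')\big)^{1/2}$. □

**Lemma A.8 (Schmidt's theorem)** Let $\{Y_j\}$ be a strictly stationary real sequence, extended to all integers $j$, whose partial sums form a tight family. Then $Y_j=\zeta_j-\zeta_{j-1}$ almost surely, where $\zeta_j$ is a fixed measurable function of the sequence shifted by $j$.

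<u>Proof of Lemma A.8</u> See Schmidt (1977, Section 11) and Bradley (1995). □
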